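\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\title{Bernstein--von Mises Theorems without Consistency\\ for the Signal in Semi-parametric Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\cdf}{\mathsf{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asspt}[thm]{Assumption}

\begin{document}
\maketitle

\begin{abstract}
We study inference on a scalar parameter $\theta$ of a linear operator $K_\theta$ from one observation of $K_\theta f$ in white noise of level $n^{-1/2}$, without assuming that the signal can be estimated consistently. We assume that the projection onto the closed range of $K_\theta$ is twice continuously differentiable in operator norm and that $\|K_\theta f\|$ is bounded. From any finite dimensional log-concave prior with bounded second moment we construct an $n$-dependent hierarchical prior whose marginal posterior is asymptotically normal, with credible intervals of exact asymptotic coverage. This holds at every signal for which $\theta$ is stably identified in $O(n)$ dimensions, with no smoothness, prior mass or contraction condition. The posterior precision is the efficient information minus the squared error of the posterior mean of the efficient score. We also characterise the local risks of arbitrary estimators by a denoising problem, up to an arbitrarily small relative change in $n$. When the dimension is proportional to $n$ and the parameter interval is short, the posterior median is locally asymptotically minimax over the signals in a large ball whose information exceeds a given level. Applications include two-channel problems and attenuated X-ray transforms on simple surfaces.
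\end{abstract}

\section{Introduction}

Let $\Theta\subset\RR$ be a compact interval, and let $K_\theta:H_1\to H_2$, $\theta\in\Theta$, be bounded linear operators between real separable Hilbert spaces. We observe
\begin{equation}\label{eq:obs}
X=K_\theta f+\frac1{\sqrt n}W,
\end{equation}
where $W$ is white noise on $H_2$. Both $\theta$ and $f$ are unknown, and $\theta$ is the parameter of interest.

Magra and van der Vaart \cite{MV} prove a Bernstein--von Mises (BvM) theorem for this model: the marginal posterior of $\theta$ is asymptotically normal, with precision $n$ times the efficient information $\tilde i$. A model with a second observation is treated in \cite{MVZ}. Both papers start from posterior contraction for the signal, and the theorem for re-scaled Gaussian priors in \cite{MV} requires $K_\theta f$ to be recovered faster than $n^{-1/4}$.

In a noisy image the number of unknowns can be comparable to $n$. Without further structure the signal then cannot be recovered, and the prior on it is never forgotten. Yet $\theta$ can still be estimated at the rate $n^{-1/2}$. We ask what the posterior looks like in this situation, how well $\theta$ can be estimated, and whether a posterior can be both valid and optimal.

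We answer these questions for signals with $\|K_\theta f\|$ bounded, assuming that the projection onto the closed range of $K_\theta$ is $C^2$ in operator norm. Let $\ell\in H_2$ represent the efficient score, so that $\tilde i=\|\ell\|^2$, and let $\hat\ell$ be its posterior mean given the true $\theta$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Consider a log-concave prior, or a small mixture of them, in an orthogonal parametrisation. If the expected integrated log-likelihood separates the true $\theta$, the marginal posterior is asymptotically normal with precision $n\ip{\ell}{\hat\ell}$. Its centre has precision $n\ip{\ell}{\hat\ell}^2/\|\hat\ell\|^2$ (Theorem \ref{thm:first}). The two generally differ, even if the scale of the prior is learned from the data.
\item The local precision that arbitrary estimators of $\theta$ can achieve, as a function of the signal, is $\tilde i$ minus the risk of an optimally scaled estimator of $\ell$. The upper and lower bounds match up to an arbitrarily small relative change in $n$, and no compactness is needed (Theorem \ref{thm:bound}).
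\item Our main result is Theorem \ref{thm:main}. Any finite dimensional log-concave prior with bounded second moment can be changed, by at most $e^{-n/\log n}$ in total variation, so that the two precisions in (i) agree. The separation condition then follows from stable identifiability of $\theta$ in $O(n)$ dimensions. At every such signal, credible intervals have exact asymptotic coverage and the posterior precision is
\[
n\bigl(\tilde i-\|\hat\ell-\ell\|^2+o_P(1)\bigr).
\]
However poor the original prior, this precision is at least an explicit quantity. In proportional dimension that quantity is the minimax value (Corollaries \ref{cor:lower} and \ref{cor:minimax}).
\end{enumerate}

General semi-parametric BvM theorems, such as those in \cite{Castillo,BK,CR,Rosa}, concern the classical limit with variance $1/\tilde i$. Our regime is that of Neyman and Scott \cite{NS}. The closest results we know are for linear regression with many instruments, which for known error covariance corresponds to $K_\theta f=(f,\theta f)$. Bekker \cite{Bekker} found the inflated variance there, and Chioda and Jansson \cite{CJ} studied optimality among rotation invariant procedures. Koles\'ar \cite{Kolesar} showed that the Gaussian random effects likelihood of Chamberlain and Imbens \cite{CI}, with a fitted scale, gives correct standard errors. These arguments use rotation invariance to reduce the problem to a fixed dimension. General operators have no such invariance, and a fitted scale does not suffice for them (Section \ref{sec:two}). Battey and Reid \cite{BR} study consistency under a misspecified nuisance distribution, and note that the usual variance formula then fails in general; see also \cite{KV}.

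Several of our ingredients are old. Orthogonal parametrisations go back to \cite{CoxReid}, and their use for priors on incidental parameters to \cite{Lancaster}. Scores that are centred given a sufficient statistic for the nuisance appear in \cite{Lindsay,BRitov,Kleibergen}. Dalalyan, Golubev and Tsybakov \cite{DGT} found that the risk of estimating the score governs the \emph{second} order risk in a translation model. In Theorem \ref{thm:bound} it enters at first order.

Our results complement those of \cite{MV} and do not contain them. Our priors are generally not products in $(\theta,f)$. The symmetric deconvolution model of \cite{MV} is not covered, because its range projections are not differentiable in norm. The prior of Theorem \ref{thm:main} is explicit, but it depends on $n$ and the convergence that we prove for it is slow.

Section 2 contains the first BvM and the information bound, and Section 3 the self-calibrating prior. Sections 4 and 5 give applications. The longer proofs are in Section 6.

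\section{Main Results}

\subsection{Orthogonal Parametrisation and Information}

Let $R_\theta$ be the closure of $K_\theta H_1$, let $P_\theta$ be the orthogonal projection onto it, and put $Q_\theta=I-P_\theta$. Dots denote derivatives in $\theta$. The following is assumed throughout.

\begin{asspt}\label{ass}
The map $\theta\mapsto P_\theta$ is twice continuously differentiable in operator norm, with $\|\dot P_\theta\|\le D$ and $\|\ddot P_\theta\|\le D$.
\end{asspt}

The spaces, operators, nuisance priors and true parameters may all depend on $n$. The interval $\Theta$ and the constants $D,M\ge1$ are fixed. All limits are therefore uniform over the objects that satisfy the stated bounds. The point $\theta_0$ always stays a fixed distance from the boundary of $\Theta$.

Fix $\theta_*\in\Theta$ and put $R=R_{\theta_*}$. Following Kato \cite{Kato}, solve $\dot U_\theta=[\dot P_\theta,P_\theta]U_\theta$ with $U_{\theta_*}=I$. The generator is skew-adjoint, so $U_\theta$ is orthogonal. Since $P\dot PP=0$ and $\dot P=\dot PP+P\dot P$, the derivative of $U_\theta^*P_\theta U_\theta$ vanishes. Thus the restriction $V_\theta$ of $U_\theta$ to $R$ is an isometry onto $R_\theta$, with $\dot V_\theta=\dot P_\theta V_\theta$ and
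\begin{equation}\label{eq:kato}
V_\theta^*\dot V_\theta=0,\qquad A_\theta:=\dot V_\theta^*\dot V_\theta=-V_\theta^*\ddot V_\theta .
\end{equation}

We write $K_\theta f=V_\theta g$ and use $g\in R$ as the nuisance parameter. Define
\[
\ell_{\theta,g}=\dot V_\theta g,\qquad \tilde i_{\theta,g}=\|\ell_{\theta,g}\|^2=\ip{g}{A_\theta g}.
\]
If $\theta\mapsto K_\theta f$ is differentiable, then differentiating $Q_\theta K_\theta f=0$ gives $\ell_{\theta,g}=Q_\theta\dot K_\theta f$. So $\ip{W}{\ell_{\theta,g}}$ and $\tilde i_{\theta,g}$ are the efficient score and information of \cite{MV}.

We call $g+m^{-1/2}W$, with $W$ white noise on $R$, an \emph{observation of $g$ at level $m$}. Under the parameter $(\theta,g)$, the process $V_\theta^*X$ is an observation of $g$ at level $n$, and $Q_\theta X$ is pure noise independent of it.

\subsection{A BvM for Log-concave Priors}

We put a product prior $\pi_\theta\times\pi$ on $(\theta,g)$, where $\pi_\theta$ has a fixed continuous positive density on $\Theta$. If $K_\theta$ is bounded below, this is the prior under which $f=K_\theta^{-1}V_\theta g$.

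By a \emph{log-concave prior} we mean a log-concave probability measure carried by a finite dimensional subspace of $R$. The dimension is unrestricted. Examples are discretised Gaussian and Besov--Laplace priors, uniform laws on convex bodies, and point masses. For such a prior define
\[
F_\pi(y)=\frac1n\log\int e^{n\ip{y}{x}-n\|x\|^2/2}\,\pi(dx),\qquad
\Phi_\pi(g)=\E F_\pi(g+n^{-1/2}W).
\]
For a mixture $\pi=\sum_{k=1}^Nw_k\pi_k$ with positive weights put
\begin{equation}\label{eq:Psi}
\Psi(g)=\max_k\bigl\{n^{-1}\log w_k+\Phi_{\pi_k}(g)\bigr\}.
\end{equation}

Let $(\theta_0,g_0)$ be the true parameter and let $\hat g$ be the posterior mean of $g$ given $\theta=\theta_0$. Put
\begin{equation}\label{eq:hat}
\ell=\dot V_{\theta_0}g_0,\qquad \hat\ell=\dot V_{\theta_0}\hat g,\qquad Z=\ip{W}{\hat\ell}/\|\hat\ell\| .
\end{equation}
If $\hat\ell=0$, use a fixed unit vector of $R_{\theta_0}^\perp$ to define $Z$. The vector $\hat\ell$ is a function of $V_{\theta_0}^*X$ and is orthogonal to $R_{\theta_0}$. Hence $Z$ is exactly standard normal and independent of $\hat\ell$.

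\begin{thm}\label{thm:first}
Let $\|g_0\|\le M$. Let $\pi$ be a mixture of $N$ log-concave priors with $\int\|x\|^2\pi_k(dx)\le L^2$, where $L\ge M$ and $L^2\log(2N)=o(\log n)$. Suppose that for some fixed $c_0>0$,
\begin{equation}\label{eq:sep}
\Psi(V_\theta^*V_{\theta_0}g_0)\le\Psi(g_0)-c_0(\theta-\theta_0)^2\qquad\text{for all }\theta\in\Theta.
\end{equation}
Then $\hat c:=\ip{\ell}{\hat\ell}\ge c_0-o_P(1)$, and in probability
\[
\Bigl\|\Pi(\theta\in\cdot\mid X)-N\Bigl(\theta_0+\frac{\|\hat\ell\|Z}{\sqrt n\,\hat c},\ \frac1{n\hat c}\Bigr)\Bigr\|_{\TV}\to0 .
\]
\end{thm}

For $N=1$, condition \eqref{eq:sep} says that the expected integrated log-likelihood has a well separated maximum at $\theta_0$. Nothing requires $g_0$ to be near the support of the prior. The classical BvM is the case $\hat\ell\to\ell$, but correct coverage needs only the orthogonality relation
\begin{equation}\label{eq:orth}
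\ip{\ell-\hat\ell}{\hat\ell}\to0 .
\end{equation}
The prior of Section 3 enforces both \eqref{eq:sep} and \eqref{eq:orth}.

\subsection{The Information Bound}

A \emph{score rule} is a measurable map $\psi$ that takes an observation $Y$ of $g$ to an element of $H_2$. When $Y$ has level $m$, its information at $g$ is
\[
j_m(\psi,g)=\frac{\bigl(\E\ip{\psi(Y)}{\ell_{\theta_0,g}}\bigr)_+^2}{\E\|\psi(Y)\|^2}
=\tilde i_{\theta_0,g}-\min_{s\ge0}\E\|s\psi(Y)-\ell_{\theta_0,g}\|^2 .
\]
The ratio is read as zero if its denominator is zero or infinite. For an estimator $T$ of $\theta$ and $b>0$, define the truncated local risk
\[
S_b(T,g)=\sup_{|\theta-\theta_0|\le b/\sqrt n}\E_{\theta,g}\min\{n(T-\theta)^2,4b^2\}.
\]

\begin{thm}\label{thm:bound}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $[\theta_0-b/\sqrt n,\theta_0+b/\sqrt n]\subset\Theta$. For every estimator $T$ there is a score rule $\psi$ such that, for all $\|g\|\le M$,
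\[
S_b(T,g)^{-1/2}\le j_n(\psi,g)^{1/2}+\frac1b+\frac{Cb}{\sqrt n},
\]
where $C$ depends only on $D$ and $M$.
\item Fix $\eta\in(0,1)$ and $j_0>0$, and put $m=(1-\eta)n$. For every score rule $\psi$ there is an estimator $T$ such that
\[
\sup_{|\theta-\theta_0|\le n^{-1/4}}n\,\E_{\theta,g}(T-\theta)^2\le\frac1{j_m(\psi,g)}+o(1),
\]
uniformly over $\psi$ and over all $\|g\|\le M$ with $j_m(\psi,g)\ge j_0$.
\end{enumerate}
\end{thm}

Both parts hold for all signals at once. For any class $\GG$ in the ball of radius $M$, the quantity $\sup_\psi\inf_{g\in\GG}j_n(\psi,g)$ therefore takes the place of the efficient information in the local minimax theorem, up to the change from $n$ to $(1-\eta)n$. In the following case the bound is explicit.

\begin{cor}\label{cor:lower}
Let $d=\dim R\le Dn$ and $n^{-1}\tr A_{\theta_0}\to\kappa_0>0$. Let $\iota_0>0$ satisfy $\limsup\iota_0d/\tr A_{\theta_0}<M^2$, and put $\GG=\{g:\|g\|\le M,\ \tilde i_{\theta_0,g}\ge\iota_0\}$. Then
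\[
\liminf_{b\to\infty}\ \liminf_{n\to\infty}\ \inf_T\ \sup_{g\in\GG}S_b(T,g)\ \ge\ \frac1{\iota_0}+\frac{\kappa_0}{\iota_0^2}.
\]
\end{cor}

In particular, no prior satisfies the classical BvM uniformly over these parameters.

\section{Self-calibrating Priors}

\subsection{Construction}

If $\dim R\le Dn$, let $\Gamma$ be the identity on $H_2$. Otherwise let $\Gamma$ be an orthogonal projection of $H_2$ of rank at most $Dn$, chosen by the statistician. Put
\[
B_\theta=\dot V_\theta^*\Gamma\dot V_\theta,\qquad
\iota_{\theta,g}=\ip{g}{B_\theta g}=\|\Gamma\ell_{\theta,g}\|^2,\qquad
\kappa_\theta=n^{-1}\tr B_\theta\le D^3 .
\]

Let $\eps=(\log n)^{-1/2}$ and $\gamma=(\log\log n)^{-1/3}$. Take a regular grid in $\Theta$ with mesh between $\eps/2$ and $\eps$. For grid points $\theta,\vartheta$ consider the following random \emph{moves} of a point $x\in R$.
\begin{enumerate}[label=(M\arabic*),leftmargin=*]
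\item \emph{Dilation}, of length $\eps$: replace $x$ by $(I\pm\eps A_\theta)x$ or by $(I\pm\eps B_\theta)x$.
\item \emph{Diffusion}, of length $\eps$: add an independent $N(0,\eps B_\theta/n)$ vector to $x$.
\item \emph{Transfer}, of length $1$: replace $x$ by $V_\theta^*(V_\vartheta x+\sigma n^{-1/2}\zeta)$. Here $\zeta$ is an independent standard Gaussian vector in the range of $Q_\vartheta\Gamma Q_\vartheta V_\theta$, and $\sigma^2/(1+\sigma^2)\in\eps\mathbb Z\cap[0,1/2]$.
\end{enumerate}
A \emph{word} $k$ is a finite sequence of moves, possibly empty. Its length $|k|$ is the sum of their lengths. Given a log-concave base prior $\pi$, let $\pi_k$ be the law obtained by applying the word $k$ to a draw from $\pi$. The \emph{self-calibrating prior} is
\begin{equation}\label{eq:prior}
\pi^*\ \propto\sum_{|k|\le\gamma^{-2}}e^{-n\gamma|k|}\,\pi_k .
\end{equation}

Dilations will give \eqref{eq:orth}, diffusions a lower bound on the precision, and transfers will exclude distant values of $\theta$. We use words rather than a single hyperparameter because $\theta_0$ is unknown and the operators $A_\theta$ need not commute. The penalty on length plays the same role as in Ekeland's variational principle \cite{Ekeland}.

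There are $O(\eps^{-3})$ moves, so the number $N$ of words in \eqref{eq:prior} satisfies $\log N\le(\log n)^{1/2+o(1)}$. Consequently $\|\pi^*-\pi\|_{\TV}\le2Ne^{-n\gamma\eps}\le e^{-n/\log n}$ for large $n$. If the parameters really are drawn from $\pi_\theta\times\pi$, the two posteriors therefore merge, and nothing is lost by using $\pi^*$.

\subsection{A BvM with Self-calibrating Priors}

\begin{thm}\label{thm:main}
Let $\pi$ be any log-concave prior with $\int\|x\|^2\pi(dx)\le M^2$, and put the prior $\pi_\theta\times\pi^*$ on $(\theta,g)$. Suppose that $\|g_0\|\le M$ and that, for some fixed $a>0$,
\begin{equation}\label{eq:ident}
\|\Gamma Q_\theta V_{\theta_0}g_0\|\ge a|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta .
\end{equation}
Let $\ell,\hat\ell,Z$ be as in \eqref{eq:hat} and put $\hat\imath=\|\hat\ell\|^2$. Then in probability
\begin{equation}\label{eq:bvm}
\Bigl\|\Pi(\theta\in\cdot\mid X)-N\Bigl(\theta_0+\frac{Z}{\sqrt{n\hat\imath}},\ \frac1{n\hat\imath}\Bigr)\Bigr\|_{\TV}\to0,
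\end{equation}
and
\begin{equation}\label{eq:precision}
\hat\imath=\tilde i_{\theta_0,g_0}-\|\hat\ell-\ell\|^2+o_P(1),\qquad
\hat\imath\ge\frac{\iota_{\theta_0,g_0}^2}{\iota_{\theta_0,g_0}+\kappa_{\theta_0}}-o_P(1).
\end{equation}
In particular, the coverage of the equal-tailed $(1-\alpha)$-credible interval tends to $1-\alpha$.
\end{thm}

Condition \eqref{eq:ident} does not involve the base prior. For $\Gamma=I$ it says that the distance from $K_{\theta_0}f_0$ to the range of $K_\theta$ is at least $a|\theta-\theta_0|$. The lower bound in \eqref{eq:precision} cannot be improved in general, because it meets the bound of Corollary \ref{cor:lower}.

\begin{cor}\label{cor:minimax}
In the setting of Corollary \ref{cor:lower}, suppose that the length of $\Theta$ is below a constant depending only on $\iota_0,D,M$. For any base prior as in Theorem \ref{thm:main} and any $b>0$, the posterior median $\hat\theta$ satisfies
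\[
\limsup_{n\to\infty}\ \sup_{g\in\GG}S_b(\hat\theta,g)\le\frac1{\iota_0}+\frac{\kappa_0}{\iota_0^2}.
\]
\end{cor}

\begin{proof}
We have $Q_\vartheta V_\theta=Q_\vartheta(V_\theta-V_\vartheta)$, $Q_\vartheta\dot V_\vartheta=\dot V_\vartheta$ and $\|\ddot V\|\le D+D^2$. Taylor's formula gives $\|Q_\vartheta V_\theta g\|\ge\frac12\sqrt{\iota_0}\,|\vartheta-\theta|$ for all $g\in\GG$ and $\theta,\vartheta\in\Theta$, if $\Theta$ is short enough. So Theorem \ref{thm:main} applies uniformly over the parameters in the supremum. It gives $\sqrt n(\hat\theta-\theta)=Z/\sqrt{\hat\imath}+o_P(1)$, with $\hat\imath\ge\iota_0^2/(\iota_0+\kappa_0)-o_P(1)$. The loss is bounded, and the claim follows.
\end{proof}

The classical conclusion is the special case $\kappa_{\theta_0}\to0$.

\begin{cor}\label{cor:fixed}
Let the operators and $(\theta_0,f_0)$ be fixed, with $\dim R=\infty$. Let $\Gamma$ have rank $o(n)$ and tend strongly to $I$. Suppose that $\tilde i_{\theta_0,g_0}>0$ and that $K_{\theta_0}f_0\notin R_\theta$ for $\theta\ne\theta_0$. Then \eqref{eq:bvm} holds with $\hat\ell$ replaced by $\ell$ in the definitions of $Z$ and $\hat\imath$.
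\end{cor}

\begin{proof}
The curve $Q_\theta V_{\theta_0}g_0/(\theta-\theta_0)$ extends continuously to $\Theta$ and does not vanish. Since $\Gamma\to I$ uniformly on it, \eqref{eq:ident} holds for large $n$. Also $\kappa_{\theta_0}\to0$ and $\iota_{\theta_0,g_0}\to\tilde i_{\theta_0,g_0}$, so \eqref{eq:precision} gives $\hat\ell\to\ell$ in probability. Given $\hat\ell$, the variable $\ip{W}{\hat\ell-\ell}$ is $N(0,\|\hat\ell-\ell\|^2)$, so it also tends to zero.
\end{proof}

\section{Application to Two-channel Problems}\label{sec:two}

The following criterion verifies Assumption \ref{ass}, uniformly over discretisations.

\begin{lemma}\label{lem:below}
Let $\theta\mapsto K_\theta$ be a fixed family that is $C^2$ in operator norm, with each $K_\theta$ bounded below. Then Assumption \ref{ass} holds, with a common constant $D$, for the restrictions of this family to all closed subspaces of $H_1$.
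\end{lemma}

\begin{proof}
By continuity and compactness the lower bound is uniform in $\theta$. Differentiate $P_\theta=K_\theta(K_\theta^*K_\theta)^{-1}K_\theta^*$ twice. Restriction to a subspace preserves the lower bound and the bounds on the derivatives.
\end{proof}

The model of \cite{MVZ} has $K_\theta f=(f,L_\theta f)$, which is bounded below. So the lemma applies whenever $L_\theta$ is $C^2$ in norm. This includes the heat semigroup with diffusivity in a compact subset of $(0,\infty)$. It also includes convolution with a shifted periodic kernel whose Fourier coefficients are $o(k^{-2})$.

We now show that learning the scale of the prior cannot replace the construction of Section 3. Let $\Theta=[-1,1]$, $f=(f_1,f_2)\in\RR^n\times\RR^n$ and
\[
K_\theta f=(f_1\cos\theta,\ f_1\sin\theta,\ f_2).
\]
We may take $V_\theta=K_\theta$ and $g=f$. Then $\tilde i=\|f_1\|^2$ and $\kappa_\theta=1$. For the prior $N(0,\sigma^2I/n)$, with $w=\sigma^2/(1+\sigma^2)$, the posterior mean is $wV_{\theta_0}^*X$ and
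\[
\Phi(g)=\tfrac w2(\|g\|^2+2)+\log(1-w).
\]

Take $\|f_1\|^2=1/3$ and $\|f\|^2=6$, so that $\Phi$ is maximal at $\sigma^2=3$. Give $\sigma^2$ the uniform prior on any fixed finite set of positive values containing $3$. Passing from $g_0$ to $V_\theta^*V_{\theta_0}g_0$ lowers $\|g\|^2$ by $\frac13\sin^2(\theta-\theta_0)$, so \eqref{eq:sep} holds. The posterior selects $\sigma^2=3$, which gives $\hat c\to1/4$ and $\|\hat\ell\|^2\to3/4$.

By Theorem \ref{thm:first}, the $95\%$ credible interval has limiting coverage $P(|Z|\le1.96/\sqrt3)\approx0.74$. Under $\pi^*$ the limit is $0.95$, whichever of these Gaussian priors is used as the base.

\section{Application to Attenuated X-ray Transforms}

Let $\mathcal M$ be a simple Riemannian surface, and let $\chi$ be a smooth complex function compactly supported in its interior. For a unit speed geodesic $x:[0,\tau]\to\mathcal M$ joining boundary points, put
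\[
K_\theta f(x)=\int_0^\tau f(x(t))\exp\Bigl(-\theta\int_0^t\chi(x(s))\,ds\Bigr)dt .
\]
The BvM of \cite{MV} treats the Euclidean disc, imaginary attenuation and smooth $f_0$. Let $H_2=L^2(\partial_+S\mathcal M)$, viewed as a real space. Let $H_1$ be the closure in $H^{-1/2}$ of the smooth functions supported in a fixed compact subset of the interior.

\begin{prop}
The family $K_\theta:H_1\to H_2$ satisfies the hypotheses of Lemma \ref{lem:below}.
\end{prop}

\begin{proof}
For a ray transform $I_w$ with smooth weight $w$, the normal operator $I_w^*I_w$ is pseudodifferential of order $-1$ in the interior. It depends continuously on $w$, and it is elliptic if $w$ vanishes nowhere \cite{FSU}. Hence $\|I_wf\|\le C\|w\|_{C^k}\|f\|_{H^{-1/2}}$ on $H_1$ for some $k$. The weight of $K_\theta$ is smooth in $\theta$, so $K_\theta$ is smooth in operator norm.

Ellipticity gives $\|f\|_{H^{-1/2}}\le C\|K_\theta f\|+C\|f\|_{H^{-1}}$, and shows that elements of the kernel are smooth. On a simple surface, the transform with any smooth complex attenuation is injective on smooth functions \cite{SU}. As $H_1$ embeds compactly in $H^{-1}$, the last term can be removed.
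\end{proof}

Corollary \ref{cor:fixed} thus gives the efficient BvM on every simple surface, for every source $f_0\in H_1$ with positive information and identifiable $\theta_0$. These two requirements are the counterpart of Condition 5.3 in \cite{MV}. If the source is expanded in at most $Dn$ pixels, Theorem \ref{thm:main} gives exact asymptotic coverage uniformly over the sources of bounded norm that satisfy \eqref{eq:ident}.

\section{Proofs}

Constants $C$ depend only on $\Theta,D,M$ and the fixed constants of the statement being proved. We write $\|\cdot\|_2$ for the $L^2$-norm of a random variable and $\cdf$ for the standard normal distribution function.

We use the Gaussian Poincar\'e inequality, Borell's inequality and Gaussian integration by parts \cite{Bogachev}. In particular, for a vector field $u(W)$ the variable $\delta(u)=\ip{W}{u}-\operatorname{div}u$ satisfies
\begin{equation}\label{eq:ibp}
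\E[\varphi\,\delta(u)]=\E\ip{\nabla\varphi}{u},\qquad
\E\,\delta(u)^2\le\E\|u\|^2+\E\|\nabla u\|_{\HS}^2 .
\end{equation}
We apply \eqref{eq:ibp} only to smooth functions of finitely many coordinates with polynomially bounded derivatives.

\subsection{A Single Log-concave Prior}

In this subsection $\pi$ is log-concave with second moment at most $L^2$, where $L\ge M$, and we drop it from the notation. Let $\E_y$ denote expectation over $x$ under the posterior proportional to $e^{n\ip yx-n\|x\|^2/2}\pi(dx)$. Then
\[
\nabla F(y)=\hat g(y):=\E_yx,\qquad \nabla^2F(y)=J(y):=n\Cov_y(x).
\]
The use of log-concavity to concentrate posterior quantities under a mismatched prior is familiar from statistical physics; see \cite{BPS}.

\begin{lemma}\label{lem:basic}
The map $\hat g$ is $1$-Lipschitz. Let $Y=g+n^{-1/2}W$ with $\|g\|\le M$, and let $G$ be a bounded operator on $R$. Then
\begin{gather}
\E\,\E_Y\|x\|^2\le9L^2,\qquad \E\|J(Y)\|_{\HS}^2\le9nL^2,\label{eq:mom}\\
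\bigl\|\ip{W}{G\hat g(Y)}-n^{-1/2}\tr(GJ(Y))\bigr\|_2\le5L\|G\|,\label{eq:div}\\
\E\,\E_Y\ip{Y-x}{Gx}=\E\ip{g-\hat g(Y)}{G\hat g(Y)}.\label{eq:stein}
\end{gather}
\end{lemma}

\begin{proof}
The posterior is $n$-strongly log-concave on its affine hull. By the Brascamp--Lieb inequality \cite{BL}, $\Var_y\varphi\le n^{-1}\E_y\|\nabla\varphi\|^2$. Hence $0\le J\le I$, which gives the Lipschitz property.

Put $s(y)^2=\E_y\|x\|^2$. The derivative of $s^2$ along a unit vector $u$ is $n\Cov_y(\|x\|^2,\ip ux)$. By the same inequality this is at most $2s$ in absolute value, so $s$ is $1$-Lipschitz. If $x'\sim\pi$ is independent of $W$, then $\E s(x'+n^{-1/2}W)^2=\E\|x'\|^2\le L^2$. Therefore $\|s(Y)\|_2\le L+(L+M)\le3L$. Since $\|J\|_{\HS}^2\le\tr J\le ns^2$, we obtain \eqref{eq:mom}.

The variable in \eqref{eq:div} is $\delta(G\hat g(Y))$, so the bound follows from \eqref{eq:ibp} and \eqref{eq:mom}. This variable has mean zero. Together with $\E_Y\ip x{Gx}=\ip{\hat g}{G\hat g}+n^{-1}\tr(GJ)$, this gives \eqref{eq:stein}.
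\end{proof}

When a subscript $t$ is used, it refers to the parameter $\theta_0+t$. Put $Y_t=V_t^*X$ and $g_t=V_t^*V_0g_0$. Then $Y_t$ is an observation of $g_t$ at level $n$, and $\|g_t\|\le M$. By \eqref{eq:kato},
\begin{equation}\label{eq:gt}
\dot g_t=\dot V_t^*(V_0-V_t)g_0=-tA_0g_0+O(t^2),\qquad g_t=g_0+O(t^2).
\end{equation}

\begin{lemma}\label{lem:lan}
Let $c=\ip{A_0g_0}{\nabla\Phi(g_0)}$ and $\xi=\ip{W}{\dot V_0\hat g(Y_0)}$, and put
\[
r(h)=nF(Y_{h/\sqrt n})-nF(Y_0)-h\xi+ch^2/2 .
\]
Then
\begin{gather}
\Phi(g_t)=\Phi(g_0)-ct^2/2+O(L|t|^3),\label{eq:mean}\\
\E\sup_t|F(Y_t)-\Phi(g_t)|\le CL/\sqrt n,\label{eq:unif}\\
\|r'(h)\|_2\le CL(|h|+h^2)/\sqrt n .\label{eq:rem}
\end{gather}
\end{lemma}

\begin{proof}
Only finitely many coordinates of $Y_t$ are involved, and these have versions with absolutely continuous derivatives. With $\xi_t=\ip{W}{\dot V_t\hat g(Y_t)}$,
\begin{equation}\label{eq:score}
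\frac d{dt}F(Y_t)=\ip{\dot g_t}{\hat g(Y_t)}+n^{-1/2}\xi_t .
\end{equation}
The first term has mean $\ip{\dot g_t}{\nabla\Phi(g_t)}=\frac d{dt}\Phi(g_t)$. The map $\nabla\Phi$ is $1$-Lipschitz and has norm at most $3L$ on the ball of radius $M$. So by \eqref{eq:gt} this mean is $-ct+O(Lt^2)$, which proves \eqref{eq:mean}. By the Poincar\'e inequality, the first term has standard deviation at most $C|t|/\sqrt n$.

The range of $\dot V_t$ is orthogonal to $R_t$. Given $Y_t$, the variable $\xi_t$ is therefore centred normal, and $\|\xi_t\|_2\le CL$. Also $\Var F(Y_0)\le9L^2/n$, again by the Poincar\'e inequality. Integrating the centred version of \eqref{eq:score} gives \eqref{eq:unif}.

For \eqref{eq:rem} it remains to show that $\|\xi_t-\xi_0\|_2\le CL|t|$. Dropping the subscript $t$,
\[
\dot\xi=\ip{W}{\ddot V\hat g}+\ip{W}{\dot VJ\dot g}+n^{-1/2}\ip{W}{\dot VJ\dot V^*W}.
\]
The first and last terms can be of order $\sqrt n$, but their leading parts cancel. Indeed $\ddot V=-VA+Q\ddot V$ by \eqref{eq:kato}, so
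\begin{align*}
\dot\xi={}&\bigl[n^{-1/2}\tr(AJ)-\ip{V^*W}{A\hat g}\bigr]
+\ip{W}{Q\ddot V\hat g+\dot VJ\dot g}\\
&+n^{-1/2}\bigl[\ip{W}{\dot VJ\dot V^*W}-\tr(AJ)\bigr].
\end{align*}
The first bracket has norm at most $CL$ by \eqref{eq:div}. Given $Y_t$, the other two terms involve only the independent noise $Q_tW$. The second is centred normal with variance at most $C(\|\hat g\|^2+1)$. The third is a centred quadratic form with variance $2n^{-1}\|\dot VJ\dot V^*\|_{\HS}^2$. By \eqref{eq:mom}, $\|\dot\xi_t\|_2\le CL$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:first}}

We index the quantities belonging to $\pi_k$ by $k$, and write $\hat g_k=\hat g_k(Y_0)$. Note that $N$ and $L$ are $n^{o(1)}$. The integrated likelihood and the posterior weights given $\theta_0$ are
\[
\Lambda(t)=\sum_kw_ke^{nF_k(Y_t)},\qquad p_k=w_ke^{nF_k(Y_0)}/\Lambda(0).
\]
Thus $\hat g=\sum_kp_k\hat g_k$. Put $\xi=\sum_kp_k\xi_k=\|\hat\ell\|Z$.

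\emph{Step 1: components with appreciable weight agree.} The gradient of $p_k$ with respect to the noise $V_0^*W$ is $\sqrt n\,p_k(\hat g_k-\hat g)$. By \eqref{eq:ibp} and \eqref{eq:div},
\[
\sqrt n\,\E\sum_kp_k\|\hat g_k-\hat g\|^2=\sum_k\E\ip{\nabla p_k}{\hat g_k}=\sum_k\E[p_k\,\delta(\hat g_k)]\le5NL .
\]

\emph{Step 2: a good event.} With probability tending to one, the following hold for all $k,t,h$:
\begin{gather}
|F_k(Y_t)-\Phi_k(g_t)|\le n^{-9/20},\qquad |r_k(h)|\le n^{-2/5}(1+|h|)^3,\label{eq:e1}\\
\sum_kp_k\|\hat g_k-\hat g\|^2\le n^{-2/5},\qquad |\ip{A_0g_0}{\hat g_k}-c_k|\le n^{-2/5},\label{eq:e2}\\
\sum_kp_k|\xi_k-\xi|\le n^{-1/6},\qquad \max_k\xi_k^2=o(\log n).\label{eq:e3}
\end{gather}
The first bound follows from \eqref{eq:unif}. For the second, \eqref{eq:rem} shows that $\int|r_k'(h)|(1+|h|)^{-3}dh$ has mean at most $CLn^{-1/2}\log n$. Line \eqref{eq:e2} follows from Step 1 and the Poincar\'e inequality. In each case we use Markov's inequality and a union bound over $k$.

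The Poincar\'e inequality also gives $\max_k\|\hat g_k\|\le4L$ with probability tending to one. Given such a $Y_0$, the $\xi_k$ are centred normal with variances at most $CL^2$, so $\max_k\xi_k^2$ has conditional mean at most $CL^2\log(2N)$. The conditional variance of $\xi_k-\xi$ is at most $C\|\hat g_k-\hat g\|^2$. This proves \eqref{eq:e3}. We work on the resulting event.

\emph{Step 3: negligible parts.} By \eqref{eq:sep} and \eqref{eq:e1},
\[
\Lambda(t)/\Lambda(0)\le N\exp(-c_0nt^2+2n^{11/20}).
\]
For $|t|\ge n^{-1/5}$ this is smaller than any power of $n$.

Call $k$ bad if $c_k<c_0$. For such $k$, using \eqref{eq:sep} and \eqref{eq:mean} at $t=n^{-1/8}$ gives
\[
n^{-1}\log w_k+\Phi_k(g_0)\le\Psi(g_0)-\tfrac13c_0n^{-1/4}.
\]
Since $|c_k|\le CL$, we have $\Phi_k(g_t)\le\Phi_k(g_0)+CLn^{-2/5}$ for $|t|\le n^{-1/5}$. On this range each bad component therefore contributes at most $\exp(-c_0n^{3/4}/4)$ to $\Lambda(t)/\Lambda(0)$. In particular the bad weights $p_k$ are negligible. By \eqref{eq:e2} we get $c_0-o(1)\le\hat c\le CL$ and $\sum_kp_k|c_k-\hat c|\le Cn^{-1/5}$.

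\emph{Step 4: the Gaussian approximation.} Put $q_{\xi,c}(h)=e^{h\xi-ch^2/2}$. The $k$th term of $\Lambda(h/\sqrt n)/\Lambda(0)$ is $p_kq_{\xi_k,c_k}(h)e^{r_k(h)}$. For $|h|\le n^{3/10}$ we have $|r_k(h)|\le2n^{-1/10}(1+|h|)^2$. So for $k$ not bad,
\[
\int_{|h|\le n^{3/10}}q_{\xi_k,c_k}|e^{r_k}-1|\,dh
\le Cn^{-1/10}\int(1+h^2)e^{|h\xi_k|-c_0h^2/4}dh\le n^{-1/10+o(1)} .
\]

On the region $\xi^2=o(\log n)$, $c\ge c_0/2$, the map $(\xi,c)\mapsto q_{\xi,c}\in L^1(\RR)$ has norm and Lipschitz constant $n^{o(1)}$. Its tails beyond $n^{3/10}$ are negligible. By \eqref{eq:e3} and Step 3 we may thus replace every $q_{\xi_k,c_k}$ by $q_{\xi,\hat c}$. Setting $\Lambda=0$ outside $\Theta-\theta_0$, we obtain
\[
\int\bigl|\Lambda(h/\sqrt n)/\Lambda(0)-q_{\xi,\hat c}(h)\bigr|\,dh\le n^{-1/10+o(1)} .
\]

Since $\int q_{\xi,\hat c}\ge(2\pi/\hat c)^{1/2}\ge n^{-o(1)}$, the normalised functions are also close in $L^1$. This proves the theorem for uniform $\pi_\theta$, and shows that the posterior concentrates on $|t|\le n^{-1/5}$. A continuous positive density is bounded on $\Theta$ and asymptotically constant on this set, so it does not change the limit. \qed

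\subsection{Proof of Theorem \ref{thm:main}}

Linear maps and Gaussian convolutions preserve log-concavity, so each $\pi_k$ is a log-concave prior. A move of length $s$ changes a second moment $\mu_2$ to at most $e^{Cs}\mu_2+Cs$. Hence all the $\pi_k$ have second moment at most $L^2:=Ce^{C/\gamma^2}=(\log n)^{o(1)}$. In particular,
\[
L^2\log(2N)=o(\log n),\qquad \eps L^2\to0 .
\]
We first bound the gain in $\Phi$ from each move.

\begin{lemma}\label{lem:moves}
Let $\nu$ be a log-concave prior with second moment at most $L^2$, and let $\nu'$ result from it by one move. Let $Y$ be an observation of $g$ at level $n$, where $\|g\|\le M$, and put $\hat g=\nabla F_\nu(Y)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For the dilation by $I\pm\eps G$,
\[\Phi_{\nu'}(g)\ge\Phi_\nu(g)\pm\eps\,\E\ip{g-\hat g}{G\hat g}-C\eps^2L^2 .\]
\item For the diffusion with covariance $\eps B_\theta/n$,
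\[\Phi_{\nu'}(g)\ge\Phi_\nu(g)+\tfrac\eps2\,\E\ip{g-\hat g}{B_\theta(Y-\hat g)}-C\eps^2L^2 .\]
\item For the transfer with parameters $\theta,\vartheta$ and $w=\sigma^2/(1+\sigma^2)$,
\[\Phi_{\nu'}(g)\ge\Phi_\nu(V_\vartheta^*V_\theta g)+\tfrac w2\|\Gamma Q_\vartheta V_\theta g\|^2-\tfrac D2w^2 .\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Jensen's inequality under the posterior of $\nu$,
\[
F_{\nu'}(Y)-F_\nu(Y)\ge\E_Y\bigl[\pm\eps\ip{Y-x}{Gx}-\tfrac12\eps^2\|Gx\|^2\bigr].
\]
Take expectations and use \eqref{eq:stein} and \eqref{eq:mom}.

(ii) Write $B=B_\theta$, which has finite rank. Integrating out the added Gaussian vector multiplies the likelihood of $x$ by
\[
\det(I+\eps B)^{-1/2}\exp\bigl(\tfrac n2\ip{Y-x}{\eps B(I+\eps B)^{-1}(Y-x)}\bigr).
\]
Jensen's inequality now gives
\[
F_{\nu'}(Y)-F_\nu(Y)\ge\tfrac\eps2(1-C\eps)\,\E_Y\ip{Y-x}{B(Y-x)}-\tfrac\eps2\kappa_\theta .
\]
By \eqref{eq:stein} and the identity $\E\ip{Y-g}{BY}=\kappa_\theta$,
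\[
\E\,\E_Y\ip{Y-x}{B(Y-x)}=\kappa_\theta+\E\ip{g-\hat g}{B(Y-\hat g)} .
\]
The left side is at most $CL^2$ by \eqref{eq:mom}, and (ii) follows.

(iii) Let $P'$ be the projection onto the range of $Q_\vartheta\Gamma Q_\vartheta V_\theta$. This range is orthogonal to $R_\vartheta$ and has dimension $d'\le Dn$. Let $\rho$ be the law on $H_2$ of $V_\vartheta x+\sigma n^{-1/2}\zeta$, with $x\sim\nu$. For $X=V_\theta g+n^{-1/2}W$, the likelihood ratio of $\rho$ factorises:
\[
\mathcal L:=\int e^{n\ip X\mu-n\|\mu\|^2/2}\rho(d\mu)
=e^{nF_\nu(V_\vartheta^*X)}\,(1-w)^{d'/2}\,e^{nw\|P'X\|^2/2}.
\]

Since $Q_\theta X$ is pure noise, conditioning on $V_\theta^*X$ replaces $\mu$ by $P_\theta\mu$ in the integral. So $\E[\mathcal L\mid V_\theta^*X]=e^{nF_{\nu'}(V_\theta^*X)}$, and by Jensen's inequality
\[
\Phi_{\nu'}(g)\ge\frac1n\E\log\mathcal L
=\Phi_\nu(V_\vartheta^*V_\theta g)+\frac w2\|P'V_\theta g\|^2+\frac{d'}{2n}\bigl(w+\log(1-w)\bigr).
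\]
For $w\le1/2$ we have $w+\log(1-w)\ge-w^2$.

Finally, $e=Q_\vartheta\Gamma Q_\vartheta V_\theta g$ lies in the range of $P'$. It satisfies $\ip e{V_\theta g}=\|\Gamma Q_\vartheta V_\theta g\|^2$ and $\|e\|\le\|\Gamma Q_\vartheta V_\theta g\|$. Hence $\|P'V_\theta g\|\ge\|\Gamma Q_\vartheta V_\theta g\|$.
\end{proof}

Up to an additive constant, which we drop, $\Psi(g)=\max_k\{\Phi_k(g)-\gamma|k|\}$. Let $\KK(g)$ be the set of words that attain this maximum to within $\gamma\eps$. With $\hat g_k$ evaluated at an observation of $g$ at level $n$, put
\[
c_k(\theta,g)=\E\ip{g}{A_\theta\hat g_k},\qquad v_k(\theta,g)=\E\|\dot V_\theta\hat g_k\|^2 .
\]

\begin{lemma}\label{lem:max}
Uniformly over $\|g\|\le M$, $\theta\in\Theta$ and $k\in\KK(g)$,
\[
\|\nabla\Phi_k(g)\|\le C,\qquad c_k=v_k+o(1),\qquad
\iota_{\theta,g}\le\sqrt{v_k(\iota_{\theta,g}+\kappa_\theta)}+o(1).
\]
Moreover, for large $n$, every such word followed by one move still occurs in \eqref{eq:prior}.
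\end{lemma}

\begin{proof}
For every $g'\in R$ we have $\Phi_k(g')\le\|g'\|^2/2$, because $n$ times the difference is a Kullback--Leibler divergence. Jensen's inequality for the empty word gives $\Psi(g)\ge-\frac32M^2$. For $k\in\KK(g)$ it follows that $\gamma|k|\le C$, which proves the last assertion. It also follows that $\Phi_k(g)\ge-C$. As $\Phi_k$ is convex and at most $(M+1)^2/2$ on the unit ball around $g$, its gradient at $g$ is bounded.

By the definition of $\KK(g)$, a move of length $\eps$ raises $\Phi_k(g)$ by at most $2\gamma\eps$. Let $\theta$ be a grid point. Lemma \ref{lem:moves}(i), used with both signs, gives
\[
|\E\ip{g-\hat g_k}{G\hat g_k}|\le2\gamma+C\eps L^2=o(1)\qquad\text{for }G=A_\theta,\ B_\theta .
\]
For $G=A_\theta$ this says that $c_k=v_k+o(1)$. Combining the case $G=B_\theta$ with Lemma \ref{lem:moves}(ii) gives $\E\ip{g-\hat g_k}{B_\theta Y}\le o(1)$. Hence
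\[
\iota_{\theta,g}=\E\ip g{B_\theta Y}\le\E\ip{\dot V_\theta\hat g_k}{\Gamma\dot V_\theta Y}+o(1)
\le\sqrt{v_k(\iota_{\theta,g}+\kappa_\theta)}+o(1).
\]

Each of $c_k$, $v_k$, $\iota_{\theta,g}$ and $\sqrt{v_k(\iota_{\theta,g}+\kappa_\theta)}$ is $CL^2$-Lipschitz in $\theta$. For the last one, note that $\iota_{\theta,g}+\kappa_\theta=\E\|\Gamma\dot V_\theta Y\|^2$ and that $\Gamma(\dot V_\theta-\dot V_\vartheta)$ has rank at most $Dn$. Since $\eps L^2\to0$, the conclusions extend from the grid to $\Theta$.
\end{proof}

\emph{Separation near $\theta_0$.} Letting $\theta\to\theta_0$ in \eqref{eq:ident} gives $\iota_{\theta_0,g_0}\ge a^2$. So $\iota_{\theta_0,g_t}\ge a^2/2$ for $t$ in a fixed neighbourhood of zero. By Lemma \ref{lem:max} there is a fixed $c_1>0$ such that $c_k(\theta_0,g_t)\ge c_1$ for these $t$, all $k\in\KK(g_t)$ and large $n$.

The function $t\mapsto\Psi(g_t)$ is a maximum of finitely many $C^1$ functions. For almost every $t$ its derivative is therefore that of a maximising word $k$. By \eqref{eq:gt} and the gradient bound, this derivative is
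\[
\ip{\dot g_t}{\nabla\Phi_k(g_t)}=-t\,c_k(\theta_0,g_t)+O(t^2).
\]
Integrating, we find a fixed $t_0>0$ such that $\Psi(g_t)\le\Psi(g_0)-c_1t^2/4$ for $|t|\le t_0$.

\emph{Separation away from $\theta_0$.} Let $|t|\ge t_0$. Choose grid points $\theta,\vartheta$ within $\eps$ of $\theta_0$ and $\theta_0+t$. Put $g'=V_\vartheta^*V_\theta g_0=g_t+O(\eps)$. Take a maximising word at $g'$ and append a transfer with parameters $\theta,\vartheta,w$. By Lemma \ref{lem:moves}(iii) and \eqref{eq:ident},
\[
\Psi(g_0)\ge\Psi(g')-\gamma+\tfrac w2(a^2t_0^2-C\eps)-\tfrac D2w^2 .
\]
By the gradient bound, $\Psi$ is $C$-Lipschitz on the ball of radius $M$, so $\Psi(g')=\Psi(g_t)+O(\eps)$. Take $w$ within $\eps$ of $\min\{1/2,a^2t_0^2/(2D)\}$. Then $\Psi(g_0)-\Psi(g_t)$ is bounded below by a positive constant for large $n$. Thus \eqref{eq:sep} holds, and Theorem \ref{thm:first} applies to $\pi^*$.

\emph{Conclusion.} Work on the event in Step 2 of the proof of that theorem. Let $k$ be a word with the largest weight $p_k$, so that $p_k\ge1/N$. By \eqref{eq:e1}, $k\in\KK(g_0)$, since $2n^{-9/20}\le\gamma\eps$. By \eqref{eq:e2}, $\|\hat g_k-\hat g\|\le n^{-1/5+o(1)}$.

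For each fixed word $k'$, the variable $\|\dot V_0\hat g_{k'}\|$ has variance $O(1/n)$ by the Poincar\'e inequality. With probability tending to one, it is therefore within $n^{-2/5}$ of $v_{k'}(\theta_0,g_0)^{1/2}$ for all $k'$. Consequently
\[
\hat c=c_k(\theta_0,g_0)+o_P(1),\qquad \hat\imath=v_k(\theta_0,g_0)+o_P(1).
\]
Lemma \ref{lem:max} now gives $\hat c=\hat\imath+o_P(1)$ and the inequality in \eqref{eq:precision}. The equality there follows from $\|\hat\ell-\ell\|^2=\tilde i-2\hat c+\hat\imath$.

Since $\hat c/\hat\imath\to1$ in probability and $Z$ is standard normal, the normal laws in Theorem \ref{thm:first} and in \eqref{eq:bvm} merge in total variation. Finally, $\Pi(\theta\le\theta_0\mid X)=\cdf(-Z)+o_P(1)$ is asymptotically uniform, which gives the coverage. \qed

\subsection{Proof of Theorem \ref{thm:bound}}

(a) This is a conditional form of the information inequality. Put $\Delta=b/\sqrt n$ and $I_n=[\theta_0-\Delta,\theta_0+\Delta]$, and write $S=S_b(T,g)$. After clipping $T$ to $I_n$, we have $n\E_{\theta,g}(T-\theta)^2\le S$ for all $\theta\in I_n$ and $g\in R$.

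Define $\psi_\theta(y)\in R_\theta^\perp$ by
\[
\ip{\psi_\theta(y)}{u}=n\,\E_{\theta,g}\bigl[T\ip Xu\bigm|V_\theta^*X=y\bigr],\qquad u\in R_\theta^\perp .
\]
The conditional expectation integrates only over the pure noise $Q_\theta X$, so $\psi_\theta$ does not depend on $g$. Let $Y$ be an observation of $g$ at level $n$. Bessel's inequality gives $\|\psi_\theta(y)\|^2\le n\Var(T\mid V_\theta^*X=y)$, hence $\E\|\psi_\theta(Y)\|^2\le S$. The score for $\theta$ at fixed $g$ is $n\ip X{\dot V_\theta g}$, so
\[
\frac d{d\theta}\E_{\theta,g}T=\E\ip{\psi_\theta(Y)}{\dot V_\theta g}.
\]

The bias of $T$ at each endpoint of $I_n$ is at most $\sqrt{S/n}$. The average of this derivative over $I_n$ is therefore at least $1-\sqrt S/b$. Let $\psi$ be the average of $\psi_\theta$ over $I_n$. Then for all $g\in R$,
\begin{equation}\label{eq:cr}
\E\|\psi(Y)\|^2\le S,\qquad
\E\ip{\psi(Y)}{\ell_{\theta_0,g}}\ge1-\sqrt S\,\bigl(b^{-1}+C\Delta\|g\|\bigr).
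\end{equation}
The left side of the second inequality is at most $\sqrt{j_n(\psi,g)S}$, and (a) follows.

(b) We use auxiliary Gaussian noise to split an observation, as in \cite{RY}. Averaging over this noise at the end can only reduce the risk. Let $I_n=[\theta_0-n^{-1/4},\theta_0+n^{-1/4}]$. For each $\vartheta\in I_n$ do the following.
\begin{itemize}[leftmargin=*]
\item Split $V_\vartheta^*X$ into independent observations $Y'$ and $Y''$ of its mean, at levels $(1-\eta/2)n$ and $\eta n/2$.
\item By adding independent noise to $Y'$, form $\lceil e^{\log^2n}\rceil$ copies $Y_i'$ at level $m$. Put $u_i=\psi(Y_i')/\|\psi(Y_i')\|$, with $0/0=0$.
\item Let $u_\vartheta$ be the first $u_i$ that maximises $\ip{Y''}{\dot V_{\theta_0}^*u_i}$, and put $Z_\vartheta=\ip X{Q_\vartheta u_\vartheta}$.
\end{itemize}
Taking a jointly measurable version of $Z_\vartheta$, define
\[
T=\min I_n+\operatorname{Leb}\{\vartheta\in I_n:Z_\vartheta>0\}.
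\]

Let $(\theta,g)$ be the true parameter. Write $j=j_m(\psi,g)\ge j_0$ and $\ell=\ell_{\theta_0,g}$, and fix $0<\beta<\sqrt{j_0}/3$. Call a copy successful if $\ip{u_i}{\ell}\ge\sqrt j-\beta$. For an observation with mean exactly $g$, let $\bar p$ be the probability of success. By the Cauchy--Schwarz inequality,
\[
\sqrt j\,(\E\|\psi\|^2)^{1/2}=\E\ip\psi\ell\le\bigl(\sqrt j-\beta+\|\ell\|\sqrt{\bar p}\bigr)(\E\|\psi\|^2)^{1/2}.
\]
Hence $\bar p\ge p_0:=\beta^2/(DM)^2$.

Let $p(y')$ be the probability of success given $Y'=y'$. By the Neyman--Pearson lemma, shifting $y'$ by $z\in R$ changes $\cdf^{-1}(p(y'))$ by at most $C\sqrt n\|z\|$. When $Y'$ has mean $g$, the set $\{p\ge p_0/2\}$ has probability at least $p_0/2$. The actual mean of $Y'$ is $V_\vartheta^*V_\theta g=g+O(n^{-1/2})$, by \eqref{eq:gt}. By Borell's inequality, with probability at least $1-n^{-2}$, $Y'$ lies within $C\sqrt{\log n/n}$ of this set. Then $p(Y')\ge n^{-C}$, and some copy succeeds, except with probability at most $n^{-2}$.

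Given the $u_i$, a Gaussian union bound shows that, except with probability $n^{-2}$, every $\ip{Y''}{\dot V_{\theta_0}^*u_i}$ is within $Cn^{-1/2}\log n$ of $\ip\ell{u_i}$. Altogether, for large $n$,
\[
P\bigl(\ip{u_\vartheta}{\ell}\ge\sqrt j-2\beta\bigr)\ge1-3n^{-2}.
\]

Put $t=\vartheta-\theta$. The vector $u_\vartheta$ is independent of $Q_\vartheta X$. Given $u_\vartheta$, the variable $Z_\vartheta$ is thus normal, with variance at most $1/n$ and mean
\[
\ip{Q_\vartheta V_\theta g}{u_\vartheta}=-t\bigl(\ip\ell{u_\vartheta}+O(n^{-1/4})\bigr).
\]
Call $\vartheta$ an error if $tZ_\vartheta\ge0$. This has probability at most $\cdf(-\sqrt n|t|(\sqrt j-3\beta))+3n^{-2}$.

The distance $|T-\theta|$ is at most the larger of the measures of the error sets to the left and to the right of $\theta$. A set $\mathcal A\subset[0,\infty)$ satisfies $\operatorname{Leb}(\mathcal A)^2\le\int_{\mathcal A}2t\,dt$. Hence
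\[
n\,\E(T-\theta)^2\le n\int_\RR2|t|\,\cdf\bigl(-\sqrt n|t|(\sqrt j-3\beta)\bigr)dt+o(1)=\frac1{(\sqrt j-3\beta)^2}+o(1).
\]
The estimator does not depend on $\beta$, which may be taken arbitrarily small. \qed

\subsection{Proof of Corollary \ref{cor:lower}}

Draw $g\sim N(0,\sigma^2I/n)$ on $R$, with $\sigma^2$ slightly larger than $\iota_0/\kappa_0$. The variables $\|g\|^2$ and $\tilde i_{\theta_0,g}$ have means $\sigma^2d/n$ and $\sigma^2\tr A_{\theta_0}/n$, and variances $O(1/n)$. So $g\in\GG$ with probability tending to one. As $S_b\le4b^2$, the prior average $\bar S$ of $S_b(T,g)$ is at most $\sup_\GG S_b(T,\cdot)+o(1)$.

Averaging \eqref{eq:cr} over $g$ gives $\E\|\psi\|^2\le\bar S$ and $\E\ip\psi{\ell_{\theta_0,g}}\ge1-\bar S^{1/2}(b^{-1}+o(1))$. Conditioning on $Y$ and using the Cauchy--Schwarz inequality,
\[
\E\ip\psi{\ell_{\theta_0,g}}\le\bar S^{1/2}\bigl(\E\|\E[\ell_{\theta_0,g}\mid Y]\|^2\bigr)^{1/2}
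=\bar S^{1/2}\Bigl(\frac{\sigma^4}{1+\sigma^2}\,\frac{\tr A_{\theta_0}}n\Bigr)^{1/2}.
\]
Let $n\to\infty$, then $b\to\infty$, and then $\sigma^2\downarrow\iota_0/\kappa_0$. The expression in the last bracket tends to $\iota_0^2/(\iota_0+\kappa_0)$, which gives the bound. \qed

\end{document}
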